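# Sklar's Separation under Canonical Calibration: The Score Marginals That Fit Every Label Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Copula methods for calibrating Multi-Label Classification (MLC) model the marginal laws of the scores separately from the dependence. We ask when a canonically calibrated predictor allows this separation, with no restriction on its input. We prove that a family of score laws can be combined with every label dependence, on any number of labels and with repetitions allowed, if and only if one random Kingman paintbox generates the whole family. For $K$ labels with arbitrary prevalences, we construct a single label law under which the marginals of every calibrated predictor are within $7\sqrt{\log K/K}$ of paintbox form, in average Wasserstein distance. For prevalences $1/2$ this order is optimal, including the logarithm. Up to an error of the same order, we determine the $p$-th power of the $L^p$ calibration error per label that label dependence can force on prescribed marginals. As applications, a family of Beta laws fits every dependence exactly when its members share a concentration. The score laws forced by a Gaussian copula never do so if two prevalences are neither equal nor complementary.

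## 1 INTRODUCTION

A multi-label classifier reports one probability for each of $K$ labels, and its users often read these probabilities together. A radiologist, for example, sees the scores of all findings at once. The appropriate requirement is then canonical calibration: each score should be the conditional probability of its label given the whole score vector.

Panda and Garain (2025) estimate the canonical calibration error of MLC models semiparametrically. They leave the marginal laws of the scores unrestricted and place all dependence, including that among the labels, in a copula. This raises a question about the calibrated predictors themselves.

**Sklar's Separation:** By Sklar's theorem, any marginals can be joined by any copula (Nelsen, 2006). Label-wise calibration leaves a similar freedom. Given any label law and any score laws with the correct means, we can draw each score from its own label by Bayes' rule. Canonical calibration does not leave this freedom.

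For example, take four exclusive classes of probability $1/4$, and add three labels for the unions $\{1,2\}$, $\{1,3\}$ and $\{1,4\}$. Canonically calibrated scores inherit the linear relations among these seven labels. Parseval's identity in $\mathbb R^4$ then gives

$$\sum_{j=1}^{4}\operatorname{Var}(h_j)=\sum_{j=5}^{7}\operatorname{Var}(h_j).$$

So the dependence of the labels constrains the marginals of the scores, and other label laws give other constraints. Which marginals satisfy all of them, and how much calibration error must the other marginals incur?

Our contributions are the following. **1.** We characterize the families of score laws that fit every label dependence on arbitrarily many labels. They are randomly weighted averages of coin flips, with one law for the weights shared by all labels (Theorem 4). **2.** For each prevalence vector, one label law enforces this form up to $O(\sqrt{\log K/K})$. At prevalences $1/2$, no label law achieves a smaller order (Theorems 2 and 3). **3.** We obtain a transport formula, accurate to this order, for the calibration error that label dependence can force (Theorem 5). **4.** We show that independence is the only label law that leaves the marginals free. Yet the empirical law of $N$ samples from it is almost as restrictive as possible when $N$ is large and $\log N\ll K$ (Proposition 1 and Corollary 1).

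## 2 RELATED WORK

**Copula Modeling:** Liu (2019) uses copulas for multi-label learning, and Panda and Garain (2025) use them to estimate calibration error. Geenens (2020) and Lin (2026) give Sklar-type decompositions of discrete laws, with no predictor involved. Ziegel and Gneiting (2014) use copulas to define calibration of multivariate distributional forecasts.

**Calibration:** Popordanoska et al. (2022) estimate the canonical calibration error, and Gopalan et al. (2024) show that testing canonical calibration takes exponentially many samples. Kato (2026) derives sharp lower bounds on calibration error from the joint law of the scores and the logical relations among the labels. We instead fix the label law and only the marginals of the scores.

If the joint law of the scores is prescribed, compatibility with a label law is the convex order (Strassen, 1965). If only the marginals are prescribed and the labels are one-hot, it is joint mixability (Wang and Wang, 2016). Arieli et al. (2021) characterize the joint beliefs of several agents about one event. We know of no earlier result on compatibility with all label laws at once.

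**Paintboxes:** Paintboxes are due to Kingman (1978). The weighted averages that they generate appear as $P$-means in Pitman (2018) and as the mixing laws of exchangeable color processes in Steif and Tykesson (2019). Pitman represents $P$-means as conditional expectations, and the easy half of our characterization (Lemma 1) is that observation.

The nearest antecedent of the converse is Kallenberg's (1973) representation of processes with exchangeable increments. It assumes symmetry of the whole joint law. We assume only one-dimensional marginals, and our finite-$K$ theorem applies to predictors with no symmetry.

## 3 PRELIMINARIES

A *label law* is the law $\mu$ of a vector $\mathbf y\in\{0,1\}^K$. Its *prevalences* are $q_j=E[y_j]$, and $\mathcal M(\mathbf q)$ is the set of label laws with prevalences $\mathbf q$.

A *predictor* is any random vector $h\in[0,1]^K$ defined jointly with $\mathbf y$. This covers every model $h(\mathbf x)$ under every joint law of input and labels. Our lower bounds on calibration error therefore hold for all inputs, while our constructions are free to choose the input.

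The *profile* of $h$ is the tuple $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$ of its marginal laws. We write $W_p$ for the Wasserstein distance and compare profiles by

$$d(\boldsymbol\nu,\boldsymbol\lambda)=\frac1K\sum_{j=1}^K W_1(\nu_j,\lambda_j).$$

Logarithms are natural.

**Definition 1** (Calibration Error)**.** *For $1\le p<\infty$, let*

$$CE_p(h)^p=E\big\|E[\mathbf y\mid h]-h\big\|_p^p .$$

*The predictor is calibrated if $E[\mathbf y\mid h]=h$. The set of profiles of calibrated predictors with $\mathbf y\sim\mu$ is denoted by $\mathcal S(\mu)$.*

By the tower property, every conditional expectation of $\mathbf y$ is calibrated.

**Definition 2** (Universal Family)**.** *A set $\mathcal N$ of laws on $[0,1]$ is universal if $\boldsymbol\nu\in\mathcal S(\mu)$ for every $K$, every $\boldsymbol\nu\in\mathcal N^K$, and every label law $\mu$ whose prevalences are the means of the $\nu_j$.*

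**Definition 3** (Paintbox)**.** *A paintbox is a sequence $w_1\ge w_2\ge\dots\ge0$ with $w_0:=1-\sum_{i\ge1}w_i\ge0$. For a law $\Lambda$ on paintboxes and $q\in[0,1]$, let $\Pi_q(\Lambda)$ be the law of*

$$w_0q+\sum_{i\ge1}w_iB_i, \tag{1}$$

*where $w\sim\Lambda$ and the $B_i$ are i.i.d. Bernoulli$(q)$, independent of $w$. The set of paintbox profiles is*

$$\mathcal P(\mathbf q)=\big\{(\Pi_{q_1}(\Lambda),\dots,\Pi_{q_K}(\Lambda)):\Lambda\text{ a law on paintboxes}\big\}.$$

Note that one $\Lambda$ serves all $K$ coordinates.

**Definition 4** (Slack)**.** *The slack of a label law $\mu$ relative to $\mathbf q$ is*

$$H(\mu,\mathbf q)=\sup_{\boldsymbol\nu\in\mathcal S(\mu)}d\big(\boldsymbol\nu,\mathcal P(\mathbf q)\big).$$

## 4 METHODOLOGY

We first realize the paintbox profiles under every label law, and then look for a label law that allows little else. All proofs are in the appendix.

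### 4.1 Constructing a Predictor from a Paintbox

Let $\mu\in\mathcal M(\mathbf q)$. Draw $w\sim\Lambda$, and then an index $I\ge0$ with probabilities $w_i$. Independently, draw label vectors $\mathbf y^{(0)},\mathbf y^{(1)},\dots$ i.i.d. from $\mu$. Set

$$\mathbf y=\mathbf y^{(I)},\qquad h=w_0\mathbf q+\sum_{i\ge1}w_i\mathbf y^{(i)}. \tag{2}$$

This predictor sees a weighted list of candidate label vectors. With probability $w_0$, the true vector is a fresh draw instead of one taken from the list.

**Lemma 1.** *The predictor (2) is calibrated, and $\mathcal P(\mathbf q)\subseteq\mathcal S(\mu)$ for every $\mu\in\mathcal M(\mathbf q)$.*

### 4.2 Reducing Calibration Error to Transport

For any profile $\boldsymbol\nu$, define the least calibration error per label by

$$\mathcal E_p(\boldsymbol\nu,\mu)=\inf\Big\{\tfrac1K CE_p(h)^p:\ \mathbf y\sim\mu,\ h\text{ has profile }\boldsymbol\nu\Big\}.$$

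The following identity is in the spirit of the coupling definition of distance to calibration (Błasiok et al., 2023).

**Lemma 2.** $\displaystyle \mathcal E_p(\boldsymbol\nu,\mu)=\inf_{\boldsymbol\lambda\in\mathcal S(\mu)}\frac1K\sum_{j=1}^K W_p^p(\nu_j,\lambda_j)$.

### 4.3 Constructing a Restrictive Label Law

Draw $N$ independent label vectors, each with independent Bernoulli$(q_j)$ coordinates, and let $\hat\mu_N$ be their empirical law. Under $\hat\mu_N$, a calibrated score vector is a weighted average of these $N$ vectors, with the same weights for every label. The weights may depend on the sample. We will show that this dependence has little effect on most marginals when $N$ is large and $\log N\ll K$.

The prevalences of $\hat\mu_N$ are only approximately $\mathbf q$. The next lemma lets us correct them.

**Lemma 3.** *If $\mathbf y\sim\mu$ and $\mathbf y'\sim\mu'$ can be coupled so that $\frac1K\sum_jP(y_j\ne y_j')\le\eta$, then $H(\mu',\mathbf q)\le H(\mu,\mathbf q)+\eta$.*

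## 5 RIGIDITY AND UNIVERSALITY OF CALIBRATED MARGINALS

**Theorem 1.** *For all $K,N\ge1$ and $\mathbf q\in[0,1]^K$,*

$$E\,H(\hat\mu_N,\mathbf q)\le\sqrt{\frac{2\log N}{K}}+\frac{3}{N^{1/3}}.$$

*Moreover, with probability at least $1-e^{-2KN^{1/3}}$,*

$$H(\hat\mu_N,\mathbf q)\le\sqrt{\frac{2\log N}{K}}+\frac{4}{N^{1/3}}.$$

Taking $N=K^2$ and correcting the prevalences gives a label law that is nearly the most restrictive one.

**Theorem 2.** *For every $K\ge2$ and $\mathbf q\in[0,1]^K$ there is $\mu^*\in\mathcal M(\mathbf q)$ with*

$$H(\mu^*,\mathbf q)\le7\sqrt{\frac{\log K}{K}}.$$

One might hope to remove the logarithm by replacing the random sample with a structured design. For balanced labels this is impossible.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for $K\ge2$, $\mathbf q=(\frac12,\dots,\frac12)$ and every $\mu\in\mathcal M(\mathbf q)$, some $\boldsymbol\nu\in\mathcal S(\mu)$ satisfies*

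$$d\big(\boldsymbol\nu,\mathcal P(\mathbf q)\big)\ge c\sqrt{\frac{\log K}{K}}.$$

Letting $K$ grow in Theorem 2 gives an exact characterization.

**Theorem 4.** *A set $\mathcal N$ of laws on $[0,1]$ is universal if and only if there is one law $\Lambda$ on paintboxes such that every $\nu\in\mathcal N$ equals $\Pi_q(\Lambda)$, where $q$ is the mean of $\nu$.*

## 6 UNAVOIDABLE CALIBRATION ERROR

For a profile that is not of paintbox form, define

$$\Delta_p(\boldsymbol\nu,\mathbf q)=\min_\Lambda\frac1K\sum_{j=1}^KW_p^p\big(\nu_j,\Pi_{q_j}(\Lambda)\big).$$

This expression compares one-dimensional laws and involves no law on $\{0,1\}^K$.

**Theorem 5.** *Let $K\ge2$ and $\mathbf q\in[0,1]^K$, and let $\mu^*$ be as in Theorem 2. For every profile $\boldsymbol\nu$ and every $1\le p<\infty$,*

$$\Delta_p(\boldsymbol\nu,\mathbf q)-7p\sqrt{\frac{\log K}{K}}\ \le\ \mathcal E_p(\boldsymbol\nu,\mu^*)\ \le\ \sup_{\mu\in\mathcal M(\mathbf q)}\mathcal E_p(\boldsymbol\nu,\mu)\ \le\ \Delta_p(\boldsymbol\nu,\mathbf q).$$

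*For $p=1$ and prevalences $1/2$, no choice of $\mu^*\in\mathcal M(\mathbf q)$ makes the first inequality hold for all $\boldsymbol\nu$ with an error term of smaller order.*

Thus one label law is nearly the worst for all profiles simultaneously. The opposite extreme is independence.

**Proposition 1.** *Let $\mu\in\mathcal M(\mathbf q)$. Then $\mathcal S(\mu)$ contains every profile with means $\mathbf q$ if and only if the labels are independent.*

A training sample need not share this freedom.

**Corollary 1.** *Let $(\mathbf x^{(i)},\mathbf y^{(i)})_{i\le N}$ be i.i.d., where the coordinates of $\mathbf y$ are independent with prevalences $\mathbf q$. With probability at least $1-e^{-2KN^{1/3}}$, every model $h$, including any model fitted to this sample, satisfies*

$$\frac1K CE_p(h)^p\ \ge\ \Delta_p(\hat{\boldsymbol\nu},\mathbf q)-p\Big(\sqrt{\frac{2\log N}{K}}+\frac4{N^{1/3}}\Big).$$

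*Here $CE_p(h)$ and the profile $\hat{\boldsymbol\nu}$ are computed under the empirical law of the sample.*

When $N$ is large and $\log N\ll K$, driving the empirical error to zero therefore pushes the score histograms towards paintbox form. The population label law imposes no such constraint. The corollary covers models with arbitrary data-dependent binning. It concerns the exact empirical error, and makes no claim about smoothed or parametric estimates of that error.

## 7 EXAMPLES

**Brier Skill:** For $0<q<1$, a calibrated score $h_j$ with mean $q$ has Brier skill

$$1-\frac{E(y_j-h_j)^2}{q(1-q)}=\frac{\operatorname{Var}(h_j)}{q(1-q)}.$$

From (1),

$$\frac{\operatorname{Var}\Pi_q(\Lambda)}{q(1-q)}=E\sum_{i\ge1}w_i^2. \tag{3}$$

So all members of a universal family with means in $(0,1)$ have the same skill, however rare their labels are.

**Beta Scores:** A family of laws $\mathrm{Beta}(a,b)$ is universal if and only if $a+b$ is constant on it. Necessity follows from (3), since the skill is $1/(a+b+1)$. For sufficiency, let $\Lambda$ be the law of the ranked weights of a Dirichlet process with concentration $\gamma$. Then $\Pi_q(\Lambda)=\mathrm{Beta}(\gamma q,\gamma(1-q))$ for $0<q<1$ (Ferguson, 1973; Pitman, 2018, equation 8).

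**Gaussian Copula Scores:** Panda and Garain (2025) replace $y_j$ by a continuous variable $z_j$ and use a Gaussian copula in their experiments. We use only the relation $y_j=\mathbb 1(z_j>1/2)$, and we allow $z_j-y_j$ to depend on the scores. Let $\Phi$ be the standard normal CDF. For $q,r\in(0,1)$, let $PN(q,r)$ be the probit-normal law of

$$\Phi\Big(\frac{\Phi^{-1}(q)+\sqrt r\,G}{\sqrt{1-r}}\Big),\qquad G\sim N(0,1).$$

It has mean $q$.

**Proposition 2.**

1. *Suppose that $h$ is calibrated, $0<q_j<1$, and $(z_j,h_j)$ has continuous marginal CDFs and a Gaussian copula with correlation $\rho\in(-1,1)$. Then $\rho\neq0$ and $h_j\sim PN(q_j,\rho^2)$.*
2. *If $q'\notin\{q,1-q\}$, then $\{PN(q,r),PN(q',r')\}$ is not universal for any $r,r'\in(0,1)$. More precisely, there is $\delta=\delta(q,q',r,r')>0$ with the following property. For every even $K$, assign each of the two laws to half of the labels. Then under some label law with the matching prevalences, every predictor with this profile has $CE_1(h)\ge\delta K-7\sqrt{K\log K}$.*

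## 8 CONCLUSION

Under canonical calibration, a family of score marginals can be chosen without regard to label dependence, on any number of labels, exactly when it comes from one random paintbox. For other marginals, the distance to paintbox form determines the worst-case unavoidable error up to a term that vanishes as $K$ grows.

We leave two questions open. Theorem 3 concerns one label law serving all profiles, so a law tailored to a given profile might approach $\Delta_p$ faster. We also have not decided whether a single law $PN(q,r)$ with $q\ne1/2$ is universal.

## APPENDIX

### Standard Facts

Throughout, $\epsilon_1,\dots,\epsilon_K$ are independent uniform signs, independent of everything else. Let $\mathcal L$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at $0$.

**F1** (Transport). We have $W_1(\nu,\lambda)=\sup_{f\in\mathcal L}\int f\,d(\nu-\lambda)$. Also, $W_p$ is the $L^p$ distance between quantile functions. Since $|x|^p$ is $p$-Lipschitz on $[-1,1]$, it follows that

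$$|W_p^p(\nu,\lambda)-W_p^p(\nu,\lambda')|\le pW_1(\lambda,\lambda').$$

**F2** (Symmetrization and contraction). For independent bounded processes $X_j(u)$,

$$E\sup_u\sum_j\big(X_j(u)-EX_j(u)\big)\le2E\sup_u\sum_j\epsilon_jX_j(u).$$

For a bounded set $A\subset\mathbb R^K$ and 1-Lipschitz functions $f_j$,

$$E\sup_{x\in A}\sum_j\epsilon_jf_j(x_j)\le E\sup_{x\in A}\sum_j\epsilon_jx_j.$$

See Boucheron et al. (2013, Chapter 11) and Shalev-Shwartz and Ben-David (2014, Lemma 26.9).

**F3** (Concentration). Call $X$ *$v$-subgaussian* if $Ee^{tX}\le e^{vt^2/2}$ for all real $t$. Such a variable satisfies $P(X>t)\le e^{-t^2/(2v)}$ for $t>0$. The maximum of $M$ such variables has expectation at most $\sqrt{2v\log M}$. If $Z$ is a function of independent variables and changing the $k$-th changes $Z$ by at most $c_k$, then $Z-EZ$ is $\frac14\sum_k c_k^2$-subgaussian (Boucheron et al., 2013, Sections 2.5 and 6.1).

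**F4** (Compactness). Paintboxes form a compact set in the product topology, so their laws form a weakly compact set. Since $w_i\le1/i$, coordinatewise convergence of paintboxes implies $\ell^2$ convergence. The variable (1) equals $q+\sum_{i\ge1}w_i(B_i-q)$, so it depends continuously on $w$ in $L^2$. Hence $\Lambda\mapsto\Pi_q(\Lambda)$ is continuous, and $\mathcal P(\mathbf q)$ is compact.

### Proofs

#### Proof of Lemma 1

The index $I$ is independent of the vectors $\mathbf y^{(i)}$, so $\mathbf y\sim\mu$. Also,

$$h=E[\mathbf y\mid w,\mathbf y^{(1)},\mathbf y^{(2)},\dots],$$

so $h$ is calibrated. For fixed $j$, the variables $y_j^{(i)}$ are i.i.d. Bernoulli$(q_j)$ and independent of $w$. Hence $h_j\sim\Pi_{q_j}(\Lambda)$. □

#### Proof of Lemma 2

Given $h$ with profile $\boldsymbol\nu$, the predictor $m=E[\mathbf y\mid h]$ is calibrated. If its profile is $\boldsymbol\lambda$, then $E|m_j-h_j|^p\ge W_p^p(\nu_j,\lambda_j)$. This proves "$\ge$".

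Conversely, let $m$ be calibrated with profile $\boldsymbol\lambda$. Using fresh randomness, draw each $h_j$ from $m_j$ according to an optimal coupling of $\lambda_j$ and $\nu_j$. Then $E[\mathbf y\mid h,m]=m$, so

$$E[y_j\mid h]-h_j=E[m_j-h_j\mid h].$$

By Jensen's inequality, the $p$-th absolute moment of this variable is at most $W_p^p(\nu_j,\lambda_j)$. □

#### Proof of Lemma 3

Let $h'$ be calibrated for $\mathbf y'$. Draw $\mathbf y$ from $\mathbf y'$ according to the coupling, and put $h=E[\mathbf y\mid h']$. Then $h$ is calibrated for $\mathbf y$, and

$$E|h_j-h_j'|=E\big|E[y_j-y_j'\mid h']\big|\le P(y_j\ne y_j').$$

So every profile in $\mathcal S(\mu')$ is within $\eta$ of a profile in $\mathcal S(\mu)$. □

#### Proof of Theorem 1

Write the sample as an $N\times K$ matrix $(a_{ij})$ with independent entries and columns $a_1,\dots,a_K$. Let $a_j'$ be an independent copy of $a_j$. Let $U$ be the probability simplex in $\mathbb R^N$, and let $\mathcal T$ be the set of laws on $U$ with mean $(1/N,\dots,1/N)$. The set $\mathcal T$ does not depend on the sample. For $f\in\mathcal L^K$ and $u\in U$, put

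$$G_f(u)=\frac1K\sum_j\Big(f_j(\langle u,a_j\rangle)-Ef_j(\langle u,a_j'\rangle)\Big),$$

$$Z_f=\sup_{\tau\in\mathcal T}\int G_f\,d\tau,\qquad Z=\sup_{f\in\mathcal L^K}Z_f.$$

*Step 1: $H(\hat\mu_N,\mathbf q)\le Z$.* We describe a predictor by its law of posteriors, as in Bayesian persuasion (Kamenica and Gentzkow, 2011). Fix the sample, and let $h$ be calibrated for $\mathbf y\sim\hat\mu_N$. Given $(h,\mathbf y)$, choose $I$ uniformly among the indices of the rows equal to $\mathbf y$. Then $I$ is uniform on $\{1,\dots,N\}$. Therefore the vector $u$ with $u_i=P(I=i\mid h)$ has a law $\tau\in\mathcal T$, and calibration gives $h_j=\langle u,a_j\rangle$.

Let $\Lambda$ be the law of the decreasing rearrangement of $u$, padded with zeros. Then $\Pi_{q_j}(\Lambda)$ is the law of $\langle u,a_j'\rangle$ with $u$ and $a_j'$ independent. By F1, the distance between the profile of $h$ and this paintbox profile equals $\sup_f\int G_f\,d\tau$, which is at most $Z$.

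*Step 2: the mean of $Z_f$.* Fix $f$. The columns are independent, so F2 applies. Subtracting $\frac12\sum_j\epsilon_j$ does not change the expectation, and a linear function on $U$ is maximal at a vertex. With F3, this gives

$$EZ_f\le E\sup_{u\in U}G_f(u)\le\frac2KE\max_{i\le N}\sum_j\epsilon_j\big(a_{ij}-\tfrac12\big)\le\sqrt{\frac{2\log N}{K}}.$$

*Step 3: concentration.* For any $f$ and any $\tau\in\mathcal T$, changing the entry $a_{ij}$ changes $\int G_f\,d\tau$ by at most

$$\frac1K\int u_i\,d\tau=\frac1{KN}.$$

The same bound holds for the suprema $Z_f$ and $Z$. There are $KN$ entries, so $Z_f-EZ_f$ and $Z-EZ$ are $\frac1{4KN}$-subgaussian. The factor $1/N$ comes from the constraint on the mean of $\tau$, and it lets us give each label its own test function in the next step.

*Step 4: all test functions.* Divide $[0,1]$ into $m$ equal intervals. Consider the $2^m$ functions $g\in\mathcal L$ that have slope $+1$ or $-1$ on each interval. Every $\varphi\in\mathcal L$ is uniformly within $1/m$ of one of them. Indeed, choose the slopes from left to right, each time moving towards the value of $\varphi$ at the next grid point. This keeps the error at the grid points at most $1/m$, and $\varphi-g$ is monotone between grid points.

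Replacing every $f_j$ by such an approximation changes $Z_f$ by at most $2/m$. There are $2^{mK}$ approximating tuples, so Steps 2 and 3 and F3 give

$$EZ\le\sqrt{\frac{2\log N}{K}}+\frac2m+\sqrt{\frac{m\log2}{2N}}.$$

Take $m=\lceil N^{1/3}\rceil\le2N^{1/3}$. The last two terms then sum to at most $3N^{-1/3}$. Finally, Step 3 gives $P(Z>EZ+N^{-1/3})\le e^{-2KN^{1/3}}$. □

#### Proof of Theorem 2

Take $N=K^2$. Let $\hat q_j$ be the prevalences of $\hat\mu_N$, and put $\eta=\frac1K\sum_j|\hat q_j-q_j|$. Then $E\eta\le1/(2\sqrt N)$. By Theorem 1, some sample satisfies

$$H(\hat\mu_N,\mathbf q)+\eta\le2\sqrt{\frac{\log K}{K}}+\frac3{K^{2/3}}+\frac1{2K}\le7\sqrt{\frac{\log K}{K}}.$$

Fix this sample and draw $\mathbf y\sim\hat\mu_N$. If $\hat q_j>q_j$, turn a one in coordinate $j$ into a zero with probability $(\hat q_j-q_j)/\hat q_j$. If $\hat q_j<q_j$, turn a zero into a one with probability $(q_j-\hat q_j)/(1-\hat q_j)$.

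The resulting law $\mu^*$ lies in $\mathcal M(\mathbf q)$, and coordinate $j$ changes with probability $|\hat q_j-q_j|$. Lemma 3 completes the proof. □

#### Proof of Theorem 3

Here every paintbox profile has the form $(\lambda,\dots,\lambda)$ with $\lambda$ symmetric about $1/2$. We build one calibrated predictor whose marginals are asymmetric, and another whose marginals are unequal.

Let $s,t,t'$ be independent copies of the centered sign vector $2\mathbf y-1$, and put $\kappa=E|\langle s,t\rangle|/K$. Then

$$\kappa\ge\frac{E\langle s,t\rangle^2}{K^2}=\frac1{K^2}\sum_{j,l}(Es_js_l)^2\ge\frac1K. \tag{4}$$

*Step 1: a profile at distance at least $\kappa/24$.* Take $\mathbf y=(1+s)/2$. By averaging over $t$, there is $v\in\{\pm1\}^K$ such that $X=\langle v,s\rangle/K$ satisfies $E|X|\ge\kappa$. Draw an event $D$ with

$$P(D\mid s)=\tfrac14\big(1+\mathbb 1(X>0)-P(X>0)\big).$$

Then $P(D)=1/4$. Since $EX=0$, we have $E[X\mathbb 1_D]=E|X|/8\ge\kappa/8$.

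Let $h=E[\mathbf y\mid\mathbb 1_D]$ and $b_j=\frac23E[s_j\mathbb 1_D]$. Then $h_j-\frac12$ equals $3b_j$ on $D$ and $-b_j$ off $D$. Moreover,

$$\frac1K\sum_j|b_j|\ge\frac23E[X\mathbb 1_D]\ge\frac{\kappa}{12}.$$

Let $f_j(x)$ be $x-\frac12$ clipped to $[-|b_j|,|b_j|]$. This 1-Lipschitz function has mean zero under every law symmetric about $1/2$, whereas $|Ef_j(h_j)|=|b_j|/2$. So the profile of $h$ is at distance at least $\kappa/24$ from $\mathcal P(\mathbf q)$.

This proves the theorem when $\kappa>K^{-1/3}$. By (4), it also proves it for $K$ below any absolute constant, after decreasing $c$. From now on, assume that $\kappa\le K^{-1/3}$ and that $K$ exceeds a sufficiently large absolute constant.

*Step 2: tilting the law of $(s,t)$.* We use a Riesz product with random signs and a standard second moment computation. Set $\theta=\frac12\sqrt{\log K/K}$ and

$$L=\prod_j(1+\theta\epsilon_js_jt_j),\qquad T=\frac1K\sum_j\epsilon_js_jt_j,\qquad \ell(s)=E_tL.$$

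For fixed $(s,t)$, $L$ is a probability density for $\epsilon$. Under this density, the signs $\epsilon_js_jt_j$ are independent with mean $\theta$. Therefore

$$E[LT]=\theta,\qquad E[LT^2]\le\theta^2+\frac1K\le2\theta^2. \tag{5}$$

For every $s$ we have $E_\epsilon\ell(s)=1$. Using $e^{ax}\le1+e^ax$ for $x\in[0,1]$, we also have

$$E_\epsilon\ell(s)^2=E\prod_j(1+\theta^2t_jt_j')\le Ee^{\theta^2|\langle t,t'\rangle|}\le1+e^{\theta^2K}\kappa\le1+K^{-1/12}.$$

Let $\Gamma=\{\ell(s)\le2,\ \ell(t)\le2\}$. The function $L$ is symmetric in $s$ and $t$, and $x\le2(x-1)^2$ for $x\ge2$. Hence

$$E[L\mathbb 1_{\Gamma^c}]\le2E\big[\ell(s)\mathbb 1(\ell(s)>2)\big]\le4K^{-1/12}.$$

By (5) and the Cauchy–Schwarz inequality,

$$E[LT\mathbb 1_\Gamma]\ge\theta-\theta\sqrt{8K^{-1/12}}\ge\frac\theta2. \tag{6}$$

*Step 3: restoring the laws of $s$ and $t$.* For fixed $\epsilon$, put $r(s)=\frac14E_t[L\mathbb 1_\Gamma]$ and $\bar r=E_sr(s)$. Both lie in $[0,\frac12]$, by the definition of $\Gamma$. Define

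$$R(s,t)=\frac14L\mathbb 1_\Gamma+\frac{(1-r(s))(1-r(t))}{1-\bar r}.$$

This function is nonnegative and symmetric, and $E_tR(s,t)=1$. It is therefore the density, relative to the product law, of a coupling that preserves the laws of $s$ and $t$.

The second term of $R$ lies in $[0,2]$, and $E|T|\le K^{-1/2}$. So (6) gives $E[RT]\ge\theta/8-2K^{-1/2}$. The average $\bar\epsilon=\frac1K\sum_j\epsilon_j$ satisfies $E|\bar\epsilon|\le K^{-1/2}$. We can therefore fix signs $\epsilon$ with

$$E_{s,t}[RT]-|\bar\epsilon|\ge\frac\theta8-\frac3{\sqrt K}\ge\frac\theta{16}. \tag{7}$$

*Step 4: the predictor.* Draw $(s,t)$ from this coupling. Let $\mathbf y$ be $(1+s)/2$ or $(1+t)/2$ according to a fair coin. Then $\mathbf y\sim\mu$, and

$$h=E[\mathbf y\mid s,t]=\frac12+\frac{s+t}4$$

is calibrated. With $c_j=E_{s,t}[Rs_jt_j]$, we have $E|h_j-\frac12|=(1+c_j)/4$.

For any law $\lambda$ on $[0,1]$, write $\int|x-\frac12|\,d\lambda=(1+c_0)/4$, where $|c_0|\le1$. By F1 and (7), the profile $\boldsymbol\nu$ of $h$ satisfies

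$$d\big(\boldsymbol\nu,(\lambda,\dots,\lambda)\big)\ge\frac1{4K}\sum_j\epsilon_j(c_j-c_0)\ge\frac{E_{s,t}[RT]-|\bar\epsilon|}{4}\ge\frac\theta{64}.$$

This is the required bound. □

#### Proof of Theorem 4

Sufficiency is Lemma 1.

For necessity, let $\mathcal N$ be universal, and take $\nu_1,\dots,\nu_k\in\mathcal N$ with means $q_1,\dots,q_k$. Repeat each law $n\ge2$ times to obtain a profile on $K=kn$ labels. By universality, this profile lies in $\mathcal S(\mu^*)$ for the corresponding law $\mu^*$ of Theorem 2. Thus

$$\min_\Lambda\frac1k\sum_{l=1}^kW_1\big(\nu_l,\Pi_{q_l}(\Lambda)\big)\le7\sqrt{\frac{\log(kn)}{kn}}.$$

The minimum is attained by F4. It does not depend on $n$, so it is zero.

For $\nu\in\mathcal N$ with mean $q$, the set $\{\Lambda:\Pi_q(\Lambda)=\nu\}$ is closed in a compact space. We have shown that any finitely many of these sets intersect. Hence they all have a common point. □

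#### Proof of Theorem 5 and Corollary 1

Lemmas 1 and 2 give $\mathcal E_p(\boldsymbol\nu,\mu)\le\Delta_p(\boldsymbol\nu,\mathbf q)$ for all $\mu\in\mathcal M(\mathbf q)$.

Now let $\mu$ be any label law, with any prevalences. Each $\boldsymbol\lambda\in\mathcal S(\mu)$ is within $H(\mu,\mathbf q)$ of a profile in $\mathcal P(\mathbf q)$. So Lemma 2 and F1 give

$$\mathcal E_p(\boldsymbol\nu,\mu)\ge\Delta_p(\boldsymbol\nu,\mathbf q)-pH(\mu,\mathbf q). \tag{8}$$

With Theorem 2, this proves the inequalities of Theorem 5. For optimality, take $p=1$ and prevalences $1/2$. For every $\mu\in\mathcal M(\mathbf q)$, the profile in Theorem 3 has $\mathcal E_1(\boldsymbol\nu,\mu)=0$ and $\Delta_1(\boldsymbol\nu,\mathbf q)\ge c\sqrt{\log K/K}$.

For the corollary, note that under the empirical law of the sample, every model is a predictor with label law $\hat\mu_N$. Apply (8) on the event of Theorem 1, which does not depend on the model. □

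#### Proof of Proposition 1

Suppose that $\mu$ is a product law. Take the pairs $(h_j,y_j)$ independent, with $h_j\sim\nu_j$ and $P(y_j=1\mid h_j)=h_j$. Then $\mathbf y\sim\mu$ and $h$ is calibrated.

Conversely, fix $k$. Take a calibrated predictor with $h_k\equiv q_k$ and $h_j\sim\mathrm{Bernoulli}(q_j)$ for $j\ne k$. A calibrated score with values in $\{0,1\}$ equals its label almost surely. Hence $E[y_k\mid y_j,\ j\ne k]=q_k$, so $y_k$ is independent of the vector of the other labels. This holds for every $k$. □

#### Proof of Proposition 2

1\. Let $V$ and $G$ be the normal scores of $z_j$ and $h_j$, and put $t=\Phi^{-1}(q_j)$. Then $y_j=\mathbb 1(V>-t)$ almost surely. Up to null sets, $G$ and $h_j$ generate the same $\sigma$-field. Hence

$$h_j=E[y_j\mid h_j]=P(V>-t\mid G)=\Phi\Big(\frac{t+\rho G}{\sqrt{1-\rho^2}}\Big).$$

Continuity of the CDF of $h_j$ excludes $\rho=0$.

2\. Suppose that $PN(q,r)=\Pi_q(\Lambda)$ and $PN(q',r')=\Pi_{q'}(\Lambda)$ for one $\Lambda$. Coupling the coins in (1) monotonically shows that the two laws are stochastically ordered. Their images under $\Phi^{-1}$ are normal, with variances $r/(1-r)$ and $r'/(1-r')$. The CDFs of normal laws with different variances cross, so $r=r'$.

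Put $t=\Phi^{-1}(q)$. The second moment of $PN(q,r)$ is the probability that two standard normals with correlation $r$ are both at most $t$. The derivative of this probability in $r$ is the bivariate normal density at $(t,t)$ (Plackett, 1954). The probability equals $q^2$ at $r=0$ and $q$ at $r=1$. Therefore

$$\frac{\operatorname{Var}PN(q,r)}{q(1-q)}=\frac{\int_0^r\psi_t(u)\,du}{\int_0^1\psi_t(u)\,du},\qquad \psi_t(u)=\frac{1}{\sqrt{1-u^2}}\exp\Big(\frac{t^2}{1+r}-\frac{t^2}{1+u}\Big),$$

where both integrals have been multiplied by $2\pi e^{t^2/(1+r)}$.

As $t^2$ increases, $\psi_t(u)$ strictly decreases for $u<r$ and strictly increases for $u>r$. So the ratio is strictly decreasing in $t^2$. Since $q'\notin\{q,1-q\}$, the two laws have different values of $t^2$, and hence different skills. This contradicts (3).

No common $\Lambda$ exists, so F4 gives

$$\delta:=\min_\Lambda\tfrac12\Big(W_1\big(PN(q,r),\Pi_q(\Lambda)\big)+W_1\big(PN(q',r'),\Pi_{q'}(\Lambda)\big)\Big)>0.$$

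For the stated profile, $\Delta_1=\delta$. Theorem 5 with $p=1$ finishes the proof. □
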